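\documentclass[letterpaper, 11pt, notitlepage]{article}
\usepackage{amsmath, amsthm, amsfonts, natbib, fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mle}{\hat{\theta}_n}
\newcommand{\ts}{\theta^{\ast}}
\newcommand{\pv}{\breve{\theta}_{n,PV}}
\newcommand{\sw}{\breve{\theta}_{n,SW}}

\begin{document}
\title{A Direct Proof of the Asymptotic Equivalence of\\ Pivot-Based and Sandwich-Based Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence region for the parameter of a possibly misspecified model can be built from the sandwich estimate of variance, or by inverting a self-normalized score known as the pivot. The main theorem of \citet{HH} states that, along any ray from the maximum likelihood estimator, the two boundaries are almost surely $o(n^{-1/2})$ apart. We give a short proof that writes this distance exactly and takes a limit, with no preliminary rate of convergence and no bracketing of one boundary by the other. Under the original assumptions, the proof shows that the conclusion holds for a sequence of boundary points if and only if the sequence does not accumulate at a second root of the expected score. An example shows that this exception, which the original statement omits, can occur.
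\end{abstract}

\section{Introduction}

When a parametric model is wrong, maximum likelihood still has a target: the pseudo-true parameter, which maximizes the expected log-likelihood. The usual confidence region for this parameter is an ellipsoid whose shape comes from the sandwich estimate of variance \citep{Huber, White}. That estimate evaluates the variance of the score at a single point, the estimator. \citet{HH} evaluate it at each candidate parameter value instead, and report better small-sample coverage; see also \citet{Harmon}. Their pivot is a generalized score statistic of the kind reviewed by \citet{Boos}. Their main theorem says that the change costs nothing in large samples, because the two regions have the same boundary up to $o(n^{-1/2})$.

Comparisons of this kind have been made in two ways. The first begins by establishing a rate. \citet{HH} use five lemmas to control matrix products and quadratic forms and to place the pivot boundary within $O(n^{-1/2})$ of the estimator. They then insert a pivot boundary point into the sandwich form, bound the error using that rate, and trap the sandwich boundary between two rescalings of the point. For a score region in a single-index model, \citet[Theorem 7]{Xu} also localize at the rate $n^{-1/2}$ before passing to inner and outer ellipsoids. The second way is to solve for the boundary. \citet{Smucler} do this with the quadratic formula, for a score that is linear in a scalar parameter. \citet[Section 3.1]{HH} do it implicitly for a general scalar parameter.

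We show that the second way works in every dimension. Along a fixed ray the only unknown is a scalar radius, and each radius equals $\sqrt{c/n}$ divided by the square root of a quadratic form in the direction, where $c$ is the critical value. The matrices of the two forms have the same limit as soon as the pivot boundary point is consistent, and consistency follows from one inequality. The rate lemma, the error bound and the bracketing are then all unnecessary. The tools are standard: the integral form of the mean value theorem, as in \citet[Chapter 18]{Ferguson}, and the consistency argument for approximate roots of estimating equations, as in \citet[Theorem 5.9]{vdV}.

The original statement needs one qualification. It refers to any solution of the pivot equality, and in that generality it is false. A score statistic can be small near any root of the expected score, a phenomenon that \citet{Freedman} identified as a cause of inconsistency of score tests. We therefore prove a necessary and sufficient condition. It adds no assumption on the model, and it gives the conclusion of Harmon and Hoff in every case in which that conclusion is true.

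Section \ref{method} defines the two regions and lists the assumptions. Section \ref{one} recalls the scalar calculation and gives the counterexample. Section \ref{multi} states the theorem and its consequences, and Section \ref{discuss} comments on extensions. The whole proof of the theorem is at the start of Appendix \ref{appmulti} and relies only on Section \ref{method}.

\section{Pivot and Sandwich Methods}\label{method}

Let $y_1, y_2, \ldots$ be independent and identically distributed, and let $l(y,\theta) = \log f(y;\theta)$, $\theta \in \Theta \subset \mathbb{R}^p$, be the log-density of the working model. Write $l_\theta$ and $l_{\theta\theta}$ for its gradient and Hessian, and set
\begin{align*}
S_n(\theta) = \frac1n \sum_{i=1}^n l_\theta(y_i,\theta), \quad
A_n(\theta) = \frac1n \sum_{i=1}^n l_{\theta\theta}(y_i,\theta), \quad
B_n(\theta) = \frac1n \sum_{i=1}^n l_\theta(y_i,\theta)\, l_\theta(y_i,\theta)^T .
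\end{align*}
Their expectations under the true distribution are $S(\theta)$, $A(\theta)$ and $B(\theta)$. The maximum likelihood estimator is $\mle$. We use the Euclidean norm for vectors and the operator norm for matrices.

Throughout, we assume the regularity conditions that Harmon and Hoff take from \citet{White}:
\begin{enumerate}
\item $\Theta$ is compact, and $l$ is measurable in $y$ and twice continuously differentiable in $\theta$.
\item $|l|$, $\|l_\theta\|^2$ and $\|l_{\theta\theta}\|$ are bounded on $\Theta$ by an integrable function of $y$.
\item $L(\theta) = E\, l(y,\theta)$ has a unique maximizer $\ts$, which is interior to $\Theta$.
\item $A(\ts)$ and $B(\ts)$ are nonsingular.
\end{enumerate}

We quote two classical results, both of which the original proof also uses. The first is the uniform law of large numbers \citep[Theorem 2]{Jennrich}: if $h(y,\theta)$ is measurable in $y$, continuous in $\theta$ on a compact set, and bounded in absolute value by an integrable function of $y$, then almost surely $n^{-1}\sum_i h(y_i,\theta) \to E\,h(y,\theta)$ uniformly on that set. The second is that $\mle \to \ts$ almost surely under Conditions 1--3 \citep[Theorem 2.2]{White}. Thus, with probability one,
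\begin{align}\label{path}
\mle \to \ts \qquad \text{and} \qquad (S_n, A_n, B_n) \to (S, A, B) \ \text{ uniformly on } \Theta .
\end{align}
The limits $S$, $A$ and $B$ are continuous by dominated convergence. Since $\ts$ is interior, (\ref{path}) also gives $S_n(\mle) = 0$ for large $n$.

Fix a critical value $c > 0$, usually $\chi^2_{p,1-\alpha}$. The pivot and sandwich regions are $\{Q_n \le c\}$ and $\{W_n \le c\}$, where
\begin{align}
Q_n(\theta) &= n\, S_n(\theta)^T B_n(\theta)^{-1} S_n(\theta), \label{Q}\\
W_n(\theta) &= n\, (\theta - \mle)^T A_n(\mle) B_n(\mle)^{-1} A_n(\mle)\, (\theta - \mle). \label{W}
\end{align}
Here $Q_n$ is defined at the points of $\Theta$ where $B_n$ is nonsingular.\footnote{Display (52) of \citet{HH} has an extra factor $n$, and $B$ in place of $B_n$. Our (\ref{Q}) is the statistic in their display (53), which is the one their appendix analyzes.} The \emph{pivot equality} is $Q_n(\theta) = c$, and the \emph{sandwich equality} is $W_n(\theta) = c$. Following \citet{Freedman}, we call $\theta \in \Theta$ a \emph{spurious root} if $S(\theta) = 0$ and $\theta \ne \ts$.

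\section{One-Parameter Asymptotics and a Counterexample}\label{one}

The scalar case shows both the calculation that we extend and the way in which its conclusion can fail.

\subsection{One-Parameter Asymptotics}\label{oneasy}

Let $p = 1$ and let $z$ be a normal quantile. The one-sided pivot and sandwich endpoints $\theta_{n,1}$ and $\theta_{n,2}$ satisfy
\begin{align*}
\frac{\sqrt n\, S_n(\theta_{n,1})}{B_n(\theta_{n,1})^{1/2}} = z = \frac{\sqrt n\, A_n(\mle)(\theta_{n,2} - \mle)}{B_n(\mle)^{1/2}} .
\end{align*}
Suppose that $\theta_{n,1} \to \ts$. For large $n$ we have $S_n(\theta_{n,1}) = A_n(\bar\theta_n)(\theta_{n,1} - \mle)$ at some intermediate point $\bar\theta_n$, so by (\ref{path})
\begin{align}\label{scalar}
\sqrt n\, (\theta_{n,1} - \theta_{n,2}) = z \left\{ \frac{B_n(\theta_{n,1})^{1/2}}{A_n(\bar\theta_n)} - \frac{B_n(\mle)^{1/2}}{A_n(\mle)} \right\} \to 0 .
\end{align}
This is the one-parameter argument of Harmon and Hoff. To obtain $\theta_{n,1} \to \ts$, they add an assumption in the proof of their Lemma 4, namely that $A(\theta)^{-1}$ exists and is continuous on a convex set containing $\Theta$. Conditions 1--4 alone do not suffice, as the next example shows.

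\subsection{Normal Mean on a Circle}\label{circle}

Consider the circle model of \citet{Fisher},
\begin{align*}
y_i \sim N_2(\mu(\theta), I), \qquad \mu(\theta) = (\cos\theta, \sin\theta)^T, \qquad \Theta = [-1, 4],
\end{align*}
with data generated at $\theta = 0$. Up to a term free of $\theta$, the log-density is $y^T\mu(\theta)$. Therefore
\begin{align*}
L(\theta) = \text{const} + \cos\theta, \quad S(\theta) = -\sin\theta, \quad A(\theta) = -\cos\theta, \quad B(\theta) = 1 + \sin^2\theta .
\end{align*}
The model is identifiable and correctly specified, and Conditions 1--4 hold with $\ts = 0$. However, $\pi$ is a spurious root.

\begin{proposition}\label{counter}
In this model, with probability one, for all large $n$ the pivot equality has a solution at distance at least $\pi/2$ from the solution of the sandwich equality on the same side of $\mle$.
\end{proposition}
\begin{proof}
See Appendix \ref{appuni}.
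\end{proof}

The step of the original proof that misses such solutions is in Lemma 10 of \citet{HH}. There the intermediate value theorem produces solutions inside a small ball, but it does not exclude solutions outside that ball.

\section{Multi-Parameter Theory}\label{multi}

We now let $p$ be arbitrary. We first compare boundary points of the two regions and then compare their volumes.

\subsection{Multi-Parameter Asymptotics}

For large $n$ the matrix in (\ref{W}) is positive definite, so each ray from $\mle$ contains exactly one solution of the sandwich equality. Given a solution $\pv$ of the pivot equality, let $\sw$ be the sandwich solution on the same ray. The ray may depend on $n$ and on the data, and the sequence $\pv$ need only be defined for infinitely many $n$.

\begin{theorem}\label{main}
Assume Conditions 1--4. With probability one, the following holds for every sequence $\pv$ of solutions to the pivot equality:
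\begin{align}\label{goal}
\sqrt n\, \| \pv - \sw \| \to 0
\end{align}
if and only if no spurious root is a limit point of $\pv$.
\end{theorem}
\begin{proof}
See Appendix \ref{appmulti}.
\end{proof}

Call a compact set $K \subset \Theta$ \emph{admissible} if it has $\ts$ in its interior and contains no spurious root. By Theorem \ref{main}, (\ref{goal}) holds for all solutions in an admissible set. Such sets always exist.

\begin{proposition}\label{roots}
(a) Every sufficiently small closed ball centered at $\ts$ is admissible.
(b) Suppose that Conditions 1 and 2 hold on a convex set containing $\Theta$, and that on this set either $L$ is concave or $A$ is everywhere nonsingular. Then $\Theta$ is admissible.
\end{proposition}
\begin{proof}
See Appendix \ref{appmulti}.
\end{proof}

Part (a) gives Theorem 1 of \citet{HH} for all solutions in a fixed neighborhood of $\ts$, which are the solutions that their proof treats. Part (b) gives their theorem as worded, for every solution in $\Theta$, if the added assumption recalled in Section \ref{oneasy} is kept in force. It also applies to the Poisson and regression models in their examples, whose log-likelihoods are concave in the parameter of interest.

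\subsection{Boundaries and Volumes}

Harmon and Hoff interpret their theorem as saying that the two regions have equivalent volumes. The formulas in our proof confirm this, and show that the solutions being compared exist.

\begin{corollary}\label{volume}
Let $K$ be admissible. With probability one:
(a) for all large $n$, every ray from $\mle$ contains a solution of the pivot equality in $K$;
(b) the convergence (\ref{goal}) is uniform over the solutions in $K$; and
(c) $\operatorname{vol}\{\theta \in K : Q_n(\theta) \le c\} \,/\, \operatorname{vol}\{\theta : W_n(\theta) \le c\} \to 1$.
\end{corollary}
\begin{proof}
See Appendix \ref{appmulti}.
\end{proof}

\section{Discussion}\label{discuss}

Near $\ts$, the pivot and the sandwich are quadratic forms built from a single matrix function $M_n$, defined in (\ref{M}) below. The pivot evaluates this function at the candidate value, and the sandwich evaluates it at the estimator. Their equivalence therefore needs only that both points tend to $\ts$. The rate $n^{-1/2}$ comes out of the calculation and does not have to be proved first.

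Probability enters the proof of Theorem \ref{main} only through (\ref{path}). The same proof therefore covers fixed regression designs and dependent data whenever (\ref{path}) holds with continuous limits, an interior $\ts$ and Condition 4. For models whose expected score may have several roots, Proposition \ref{counter} shows that the efficiency guarantee should be attached only to the part of the pivot region near the estimator.

\appendix

\section{Univariate Results}\label{appuni}

\begin{proof}[Proof of Proposition \ref{counter}]
Fix a sample path satisfying (\ref{path}) and take $n$ large. Since $B \ge 1$, we have $B_n > 0$ on $\Theta$, so $Q_n$ is continuous there. Also $\mle < 1/2$ and $Q_n(\mle) = 0$, while $Q_n(1/2) \to \infty$ because $S(1/2) \ne 0$. Hence $Q_n(t_n) = c$ for some $t_n \in (\mle, 1/2)$.

The point $t_n + \pi$ lies in $\Theta$, and $l_\theta(y, t_n + \pi) = -l_\theta(y, t_n)$ for every $y$. Thus $Q_n(t_n + \pi) = c$ as well. Both solutions lie to the right of $\mle$, so they correspond to the same sandwich solution. One of them is at least $\pi/2$ away from it.
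\end{proof}

\section{Multivariate Results}\label{appmulti}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a sample path satisfying (\ref{path}), and a closed ball $U \subset \Theta$ centered at $\ts$ on which $B$ is nonsingular. Take $n$ so large that $\mle \in U$, $S_n(\mle) = 0$, and $B_n$ is nonsingular on $U$. For $\theta \in U$ define the symmetric matrices
\begin{align}\label{M}
\bar A_n(\theta) = \int_0^1 A_n\big(\mle + t(\theta - \mle)\big)\, dt, \qquad M_n(\theta) = \bar A_n(\theta) B_n(\theta)^{-1} \bar A_n(\theta).
\end{align}
Then $S_n(\theta) = \bar A_n(\theta)(\theta - \mle)$ by the fundamental theorem of calculus, and $\bar A_n(\mle) = A_n(\mle)$. Hence
\begin{align}\label{forms}
Q_n(\theta) = n (\theta - \mle)^T M_n(\theta) (\theta - \mle), \qquad W_n(\theta) = n (\theta - \mle)^T M_n(\mle) (\theta - \mle),
\end{align}
the first for $\theta \in U$ and the second for all $\theta$. If $\theta_n \to \ts$, the whole segment from $\mle$ to $\theta_n$ shrinks to $\ts$. So by (\ref{path}) and continuity,
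\begin{align}\label{limit}
M_n(\theta_n) \to M = A(\ts) B(\ts)^{-1} A(\ts) \qquad \text{whenever } \theta_n \to \ts .
\end{align}
By Condition 4, the smallest eigenvalue $\lambda$ of $M$ is positive. Write $\pv = \mle + r_n u_n$ and $\sw = \mle + \rho_n u_n$, with $\|u_n\| = 1$ and $r_n, \rho_n > 0$.

Suppose that no spurious root is a limit point of $\pv$. For any positive definite matrix $V$ and vector $s$ we have $\|s\|^2 \le \|V\|\, s^T V^{-1} s$, so the pivot equality gives
\begin{align}\label{locate}
\| S_n(\pv) \|^2 \le \frac{c}{n} \sup_{\theta \in \Theta} \|B_n(\theta)\| \to 0 .
\end{align}
By (\ref{path}), every limit point of $\pv$ is then a root of $S$, and so equals $\ts$. As $\Theta$ is compact, $\pv \to \ts$. For large $n$ we may therefore use (\ref{forms}) to solve the two equalities for the radii:
\begin{align}\label{radii}
\sqrt n\, r_n = \sqrt{\frac{c}{u_n^T M_n(\pv)\, u_n}}, \qquad \sqrt n\, \rho_n = \sqrt{\frac{c}{u_n^T M_n(\mle)\, u_n}} .
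\end{align}
By (\ref{limit}), both denominators equal $u_n^T M u_n + o(1)$, and $u_n^T M u_n \ge \lambda$. Since $x \mapsto \sqrt{c/x}$ is uniformly continuous on $[\lambda/2, \infty)$, it follows that $\sqrt n\, |r_n - \rho_n| \to 0$. This is (\ref{goal}).

Conversely, the formula for $\rho_n$ in (\ref{radii}) holds wherever $\pv$ lies, and it shows that $\sw \to \ts$. So (\ref{goal}) forces $\pv \to \ts$, and no spurious root is a limit point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{roots}]
Condition 2 permits differentiation under the expectation, so $S$ and $A$ are the gradient and Hessian of $L$.

(a) We have $S(\theta) = A(\ts)(\theta - \ts) + o(\|\theta - \ts\|)$ with $A(\ts)$ nonsingular, so $\ts$ is an isolated root.

(b) If $L$ is concave and $S(\theta_0) = 0$ with $\theta_0 \in \Theta$, then $L(\ts) \le L(\theta_0) + S(\theta_0)^T(\ts - \theta_0) = L(\theta_0)$. Thus $\theta_0 = \ts$ by Condition 3. If $A$ is nonsingular on a convex set, its eigenvalues are continuous and cannot change sign there. They are negative at the interior maximizer $\ts$, so $L$ is concave and the first case applies.
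\end{proof}

\begin{proof}[Proof of Corollary \ref{volume}]
We keep the sample path and the notation from the proof of Theorem \ref{main}.

(a) Choose $R > 0$ with $R^2 \lambda > c$. For large $n$, the closed ball of radius $R/\sqrt n$ about $\mle$ lies in $K \cap U$, where $Q_n$ is continuous. Let $\theta_n$ minimize $Q_n$ on the boundary of this ball. By (\ref{forms}) and (\ref{limit}), $Q_n(\theta_n) \ge R^2\lambda + o(1)$, which exceeds $c$ for large $n$. Since $Q_n(\mle) = 0$, the function $Q_n$ takes the value $c$ on every radius of the ball.

(b) Otherwise there would be $\epsilon > 0$ and, for infinitely many $n$, a solution $\pv \in K$ with $\sqrt n\, \|\pv - \sw\| > \epsilon$. This contradicts Theorem \ref{main}.

(c) Let $H_n$ be the image of $\{\theta \in K : Q_n(\theta) \le c\}$ under the map $\theta \mapsto \sqrt n(\theta - \mle)$. Inequality (\ref{locate}) needs only $Q_n \le c$. So for any choice of $h_n \in H_n$, the points $\theta_n = \mle + h_n/\sqrt n$ tend to $\ts$, and
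\begin{align*}
c \ge h_n^T M_n(\theta_n) h_n \ge (\lambda + o(1)) \|h_n\|^2 .
\end{align*}
Hence the sets $H_n$ eventually lie in one bounded set. For each fixed $h$, (\ref{forms}) and (\ref{limit}) give $Q_n(\mle + h/\sqrt n) \to h^T M h$. The indicator of $H_n$ therefore converges to that of $H = \{h : h^T M h \le c\}$ off the null set $\{h : h^T M h = c\}$. By dominated convergence, $\operatorname{vol} H_n \to \operatorname{vol} H > 0$. The same map sends the sandwich region to $\{h : h^T M_n(\mle) h \le c\}$, whose volume also tends to $\operatorname{vol} H$.
\end{proof}

\end{document}
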